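# A CONVEXITY THEOREM FOR GAUSSIAN $k$-MEANS CLUSTERING

Claude

*Autonomous unpublished manuscript*

One coordinate is selected from a centred normal vector, with the selection probabilities fixed in advance. The largest possible mean of the selected coordinate is shown to be a concave function of the covariance matrix. A companion theorem for normal distribution functions has the Gaussian correlation inequality as one of its tangent-plane bounds. Two consequences are drawn for the standard normal distribution on $\mathbb R^d$. If the cluster probabilities are prescribed and $d\ge k-1$, every local minimum of the population $k$-means criterion is global. For ordinary $k$-means, with $k$ fixed and $d/n$ tending to a finite positive limit, the between cluster mean square converges to a constant. The proofs rest on a sign rule of Hodge–Riemann type.

*Key words and phrases.* $k$-means clustering, uniqueness, Gaussian inequalities, convex order, Hodge–Riemann relations.

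## 1. Introduction.

This paper proves a concavity property of normal distributions and applies it to the method of $k$-means.

For observations $x_1,\dots,x_n$ from a distribution $P$ on $\mathbb R^d$, that method chooses centres $\mathbf a=[a_1,\dots,a_k]$ to minimize
$$W_n(\mathbf a)=n^{-1}\sum_i\min_j\|x_i-a_j\|^2 .$$
The central limit theorem of Pollard (1982) assumes that the population criterion $W(\mathbf a)=E\min_j\|x-a_j\|^2$ has a unique minimizer, with a positive definite second derivative. Pollard pointed out how hard both assumptions are to verify. The one criterion he could quote, that of Fleischer (1964), concerns log-concave densities on the line. It is natural to ask whether some form of convexity survives in several dimensions.

Take $P=N(0,I_d)$, the usual null hypothesis in tests for clusters (compare Hartigan, 1978). Fix a vector $p$ of positive cluster probabilities and define
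$$W_p(\mathbf a)=\inf E\|x-a_I\|^2 ,$$
the infimum running over all joint distributions for which $x\sim P$ and the label $I$ has distribution $p$. This is $k$-means with prescribed cluster sizes (Aurenhammer, Hoffmann and Aronov, 1998). The infimum of $W_p$ over $p$ is $W$. Expansion of the square gives
$$W_p(\mathbf a)=d+\sum_j p_j\|a_j\|^2-2T_p\big([a_i'a_j]\big),\tag{1}$$
where
$$T_p(\Sigma)=\sup\{EZ_I:\ Z\sim N(0,\Sigma),\ I\sim p\}$$
is the functional of Fernique (1976). The main theorem, in Section 3, asserts that **$T_p$ is concave in $\Sigma$**. Thus $W_p$ is a convex function of the Gram matrix of the centres. When $d\ge k-1$ it follows that local minima of $W_p$ are global. It also follows that a stationary configuration with affinely independent centres satisfies both of Pollard's assumptions for $W_p$, apart from the unavoidable rotations (Corollary 1).

The theorem has other uses. It gives a comparison in convex order for arbitrarily dependent normal vectors (Corollary 2). From that comes a law of large numbers for the ordinary $k$-means criterion under $N(0,I_d)$ when $d$ is proportional to $n$ (Corollary 3). It also shows that the expected free energy of any finite Ising system with independent centred normal couplings is concave in the variances of the couplings (Example 1).

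The difficulty lies with second derivatives. Comparison theorems of Slepian's type use one derivative in $\Sigma$, which produces integrals of known sign over the faces of the clusters, like those in Pollard's Lemma C. A second derivative in $\Sigma$ amounts to four derivatives in location, and has no fixed sign. It acquires one only when the cluster probabilities are held fixed. The sign comes from Lemma A, whose first-order case is the log-concavity theorem of Prékopa (1973) for normal distribution functions.

Lemma A is modelled on the Hodge–Riemann relations for volumes of simple polytopes (McMullen, 1993; Timorin, 1999). From their proofs I borrow the idea that a null vector of the relevant quadratic form is primitive on every facet. In one dimension the lemma belongs to the theory of Pólya frequency functions (Karlin, 1968). The proof below uses neither theory.

The closest inequalities known to me are the Gaussian correlation inequality of Royen (2014), its extension to centred sets by Nakamura and Tsuji (2025), and the comparison of maxima by which Mulgund (2026) settled the weak simplex conjecture. All three compare a covariance matrix with one that makes certain coordinates independent. The second part of the main theorem applies at every nonsingular covariance matrix. Example 2 recovers the results of Royen and Mulgund from its tangent planes at block diagonal matrices.

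A prime denotes a transpose, and $\Phi$ is the standard normal distribution function. If $q$ is a polynomial, $q(\partial)$ is the differential operator obtained by substituting $\partial_i$ for its $i$th variable $x_i$.

## 2. The signs of the derivatives.

Write $\mathcal P_r$ for the real polynomials of degree at most $r$ in $m$ variables, with $\mathcal P_{-1}=\{0\}$. A smooth function $f$ and a point $c\in\mathbb R^m$ define a symmetric bilinear form
$$[q_1,q_2]_f=(q_1q_2)(\partial)f(c).$$
Call $q\in\mathcal P_r$ *primitive of order $r$* if it is orthogonal to $\mathcal P_{r-1}$ for this form. Say that $f$ has property $H_r$ at $c$ if, for $s=0,\dots,r$,
$$(-1)^s[q,q]_f>0\quad\text{for every nonzero } q \text{ primitive of order } s.$$
Thus $H_0$ says that $f(c)>0$, and $H_1$ adds that $\log f$ has a negative definite second derivative at $c$.

Two elementary facts will be needed.

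(a) Under $H_{r-1}$ the form is nondegenerate on $\mathcal P_{r-1}$, because a nonzero null vector would be primitive of order $r-1$ with square zero. Each homogeneous polynomial $h$ of degree $r$ therefore has a unique primitive completion $q_h\in h+\mathcal P_{r-1}$, which depends smoothly on the derivatives of $f$ at $c$. Property $H_r$ then amounts to positive definiteness of the quadratic form
$$S_c(h)=(-1)^r[q_h,q_h]_f .$$
By induction, $H_r$ is an open condition on the derivatives of order at most $2r$. Under $H_r$, the space $\mathcal P_r$ is the orthogonal sum of the primitive spaces of orders $0,\dots,r$.

(b) Property $H_r$ is preserved by invertible affine changes of variable, and by multiplication of $f$ by a positive multiple of $e^{b'c}$. Apart from a positive factor, each operation transforms the form by a ring automorphism that preserves every $\mathcal P_s$. For the second operation the automorphism is $q\mapsto q(\cdot+b)$.

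**LEMMA A.** *The distribution function of a nonsingular normal distribution has property $H_r$ at every point, for every $r$.*

**PROOF.** Let $\phi$ be the $N(0,\Sigma)$ density on $\mathbb R^m$, and put $A=\Sigma^{-1}$. For $J\subseteq\{1,\dots,m\}$ define
$$F_J(c)=\int_{[0,\infty)^J}\phi(c-y)\,dy,$$
the coordinates of $y$ outside $J$ being zero. Then $F_\emptyset=\phi$, the full set gives the distribution function, and $\partial_iF_J=F_{J\setminus i}$ for $i\in J$. I shall prove the assertion for every $F_J$. Expansion of the exponent shows that
$$F_J(c+z)=F_J(c)\,e^{-z'Ac}\,e^{-z'Az/2}\,Ee^{z'AY},\tag{2}$$
where $Y$ has density proportional to $\exp(y'Ac-\frac12y'Ay)$ on $[0,\infty)^J$.

First consider $g(z)=e^{-z'Az/2}$ at $z=0$. If $V\sim N(0,A)$ then $g(z)=Ee^{iz'V}$, so that
$$[q_1,q_2]_g=Eq_1(iV)q_2(iV).$$
Let $q\ne0$ be primitive of order $r$. The polynomial $i^{-r}q(iV)$ is orthogonal in $\mathcal L^2$ to all polynomials in $V$ of degree less than $r$. Its imaginary part has degree less than $r$, and so vanishes. Hence
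$$(-1)^r[q,q]_g=E\big(i^{-r}q(iV)\big)^2>0.$$
Thus $g$ has every property $H_r$ at zero. By (2) and (b), the case $J=\emptyset$ is settled.

Proceed by induction on the size of $J$ and, for fixed $J$, on $r$. Property $H_0$ is clear. Suppose that $F_J$ has $H_{r-1}$ everywhere and that each $F_{J\setminus i}$ has $H_r$ everywhere.

Let $w$ minimize $w'Aw$ over probability vectors supported by $J$. Then $(Aw)_i\ge w'Aw>0$ for all $i\in J$. Fix $c$, and put $c(s)=c-sw$. At $c(s)$ the density of $Y$ acquires the factor $\exp(-s\,y'Aw)$. The substitution $y=u/s$ and dominated convergence show that every moment of $Y$ of positive order tends to zero as $s\to\infty$. The derivatives at $z=0$ of $g(z)Ee^{z'AY}$ therefore converge to those of $g$. By (2), (a) and (b), the function $F_J$ has $H_r$ at $c(s)$ for all large $s$.

Suppose $H_r$ fails at $c$. There is then a largest $s_0\ge0$ such that it fails at $c(s_0)$. By continuity $S_{c(s_0)}$ is nonnegative definite, with a null vector $h\neq0$. At $c(s_0)$ the polynomial $q=q_h$ is orthogonal both to $\mathcal P_{r-1}$ and to all primitive polynomials of order $r$, and hence to the whole of $\mathcal P_r$. Consequently
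$$[q,q_1]_{\partial_iF_J}=[q,x_iq_1]_{F_J}=0\qquad\text{for } q_1\in\mathcal P_{r-1}.$$
That is, $q$ is primitive for $\partial_iF_J$. For $i\in J$ the inductive hypothesis gives $(-1)^r[q,q]_{\partial_iF_J}>0$.

Now differentiate $S_{c(s)}(h)$ at $s_0$. The derivative of $q_h$ lies in $\mathcal P_{r-1}$, so it contributes nothing. What remains is
$$\frac d{ds}S_{c(s)}(h)=-\sum_{i\in J}w_i(-1)^r[q,q]_{\partial_iF_J}<0 .$$
Thus $S_{c(s)}(h)<0$ for $s$ slightly larger than $s_0$, which contradicts the choice of $s_0$. □

The next lemma transfers the case $r=2$ to an expected maximum. For $Z\sim N(0,\Sigma)$ on $\mathbb R^m$ define
$$M(\beta,\Sigma)=E\max(0,Z_1+\beta_1,\dots,Z_m+\beta_m).$$
When $\Sigma$ is nonsingular this is smooth in both arguments. Let $\mathcal Q$ be the space of those $q\in\mathcal P_2$ with $q(0)=0$. Forms built from $M$ involve derivatives in $\beta$ only.

**LEMMA B.** *Suppose $\Sigma$ is nonsingular. At every $\beta$, the form $[\cdot,\cdot]_M$ is positive definite on the span of $x_1,\dots,x_m$. It is negative definite on the orthogonal complement of that span in $\mathcal Q$.*

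**PROOF.** The derivative $\pi_i=\partial_iM$ is the probability that $Z_i+\beta_i$ achieves the maximum. Put $\pi_0=1-\sum_{i\ge1}\pi_i$. Each of $\pi_0,\dots,\pi_m$ is a nonsingular normal distribution function on $\mathbb R^m$, evaluated at an invertible linear transform of $\beta$. Moreover $\partial_j\pi_i<0$ for $i\neq j$, including $i=0$. The symmetric matrix $[\partial_i\partial_jM]$ thus has negative off-diagonal entries and positive row sums. It is therefore positive definite.

For the second assertion let $V$ be standard normal and independent of $Z$, and consider
$$f_\varepsilon(t,\beta)=\mathbb P\{V\le t,\ V+\varepsilon Z_i\le t-\varepsilon\beta_i\text{ for all }i\}=\int\Phi\big(t-\varepsilon\max(0,y_1,\dots,y_m)\big)\phi(y-\beta)\,dy .$$
By Lemma A and (b), this function of $m+1$ variables has $H_2$. Its form on $\mathcal P_2$ therefore has exactly $m+1$ negative squares. Taylor's formula gives
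$$f_\varepsilon(t,\beta)=\Phi(t)-\varepsilon\Phi'(t)M(\beta,\Sigma)+O(\varepsilon^2).$$
The expansion may be differentiated, because derivatives in $\beta$ fall on $\phi$ and all derivatives of $\Phi$ are bounded.

Let $x_0$ stand for $\partial/\partial t$, and put $\ell=x_0-2\Phi'(0)$. At $t=0$, for $q\in\mathcal Q$,
$$[\ell,\ell]_{f_\varepsilon}=-\pi^{-1}+O(\varepsilon),\qquad[\ell,q]_{f_\varepsilon}=O(\varepsilon),\qquad[q,q]_{f_\varepsilon}=-\varepsilon\Phi'(0)[q,q]_M+O(\varepsilon^2).$$
Suppose $[\cdot,\cdot]_M$ is positive definite on a subspace $\mathcal N$ of $\mathcal Q$. For small $\varepsilon$ the form of $f_\varepsilon$ is then negative definite on the span of $\mathcal N$ and $\ell$. Hence $\dim\mathcal N\le m$. The linear polynomials already supply $m$ positive directions, so $[\cdot,\cdot]_M$ is nonpositive definite on their orthogonal complement.

Finally suppose that some $q\ne0$ in that complement has $[q,q]_M=0$. Then $q$ is orthogonal to all of $\mathcal Q$. For $q_1\in\mathcal P_1$ and $i\ge1$,
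$$[q,q_1]_{\pi_i}=[q,x_iq_1]_M=0.$$
Also $[q,q_1]_{\pi_0}=0$, since $q(\partial)$ annihilates constants. Lemma A now gives $[q,q]_{\pi_i}>0$ for $i=0,\dots,m$. But these numbers sum to $q^2(\partial)1=0$. □

Subtracting $Z_k$ from every coordinate does not change $EZ_I$. Thus $T_p$ depends only on the covariance matrix of the $m=k-1$ differences $Z_i-Z_k$, which is a linear function of the full covariance matrix. Write $\tau_p$ for the resulting function of an $m\times m$ matrix. Here and below, a joint distribution of $I$ and a linear image of a normal vector is extended to the whole vector by conditional sampling.

**LEMMA C.** *The function $\tau_p$ is continuous on the nonnegative definite matrices. For nonsingular $\Sigma$,*
$$\tau_p(\Sigma)=\min_\beta\Big(M(\beta,\Sigma)-\sum_{i\le m}p_i\beta_i\Big),\tag{3}$$
*and the minimizing $\beta$ is a smooth function of $\Sigma$.*

**PROOF.** Represent $Z$ as $\Sigma^{1/2}V$ with $V$ standard normal. Then
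$$|\tau_p(\Sigma_1)-\tau_p(\Sigma_2)|\le E\|(\Sigma_1^{1/2}-\Sigma_2^{1/2})V\|,$$
which proves continuity.

Set $Z_k=\beta_k=0$. For every admissible $I$ and every $\beta$, the mean of $Z_I+\beta_I$ is at most $M(\beta,\Sigma)$. The function minimized in (3) is at least $\max_i\beta_i-\sum p_i\beta_i$, so it tends to infinity with $\|\beta\|$. At its minimum $\pi_i=p_i$ for $1\le i\le m$. The maximizing label is then admissible, and it achieves equality. Smoothness follows from the first part of Lemma B and the implicit function theorem. □

## 3. The main theorem.

Write $F(c,\Sigma)$ for the $N(0,\Sigma)$ distribution function on $\mathbb R^m$. For a vector $\lambda$ with positive coordinates define
$$R_\lambda(\Sigma)=\sup_c\big(\log F(c,\Sigma)-\lambda'c\big).$$

**THEOREM.** *Let $p$ be a probability vector with positive coordinates, and let $\lambda$ have positive coordinates.*

(i) *The functions $\tau_p$ and $T_p$ are concave on the nonnegative definite matrices. At each nonsingular matrix, $\tau_p$ has a negative definite second derivative.*

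(ii) *The function $R_\lambda$ is convex on the positive definite matrices, with a positive definite second derivative.*

**PROOF.** Fix a nonsingular $\Sigma$ and a symmetric $H\neq0$. By the heat equation, differentiation of $M$ or $F$ in a direction $(v,H)$ of its two arguments is the same as application of $q_0(\partial)$, where
$$q_0(x)=\tfrac12x'Hx+v'x .$$

For (i), let $\beta(s)$ be the minimizer in (3) for $\Sigma+sH$, and let $v$ be its derivative at zero. Differentiation of the equations $\partial_iM=p_i$ gives $[q_0,x_i]_M=0$ for each $i$. The second derivative of $\beta(s)$ drops out of the next calculation, because $\beta(0)$ is a minimizer. Thus, at $s=0$,
$$\frac{d^2}{ds^2}\tau_p(\Sigma+sH)=[q_0,q_0]_M,$$
which is negative by Lemma B. Continuity extends the concavity to singular matrices.

For (ii), the bound $F(c,\Sigma)\le\min_i\Phi(c_i/\Sigma_{ii}^{1/2})$ shows that the supremum is attained. By $H_1$, the maximizer $c(s)$ for $\Sigma+sH$ is unique and smooth in $s$. Let $v$ be its derivative at zero. Put $q=q_0+u$, with the constant $u$ chosen to make $q(\partial)F=0$ at $c(0)$. Differentiation of the equations $\partial_iF=\lambda_iF$ gives
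$$q_0(\partial)\partial_iF=\lambda_iq_0(\partial)F=-u\,\partial_iF.$$
Hence $q$ is primitive of order two. At $s=0$,
$$\frac{d^2}{ds^2}R_\lambda(\Sigma+sH)=\frac{q_0^2(\partial)F}{F}-\Big(\frac{q_0(\partial)F}{F}\Big)^2=\frac{[q,q]_F}{F},$$
which is positive by Lemma A. □

The first application is a multidimensional counterpart of Fleischer's criterion.

**COROLLARY 1.** *Let $P=N(0,I_d)$ with $d\ge k-1\geq1$, and let $p$ have positive coordinates.*

(i) *Every local minimum of $W_p$ is a global minimum.*

(ii) *Let $\boldsymbol\mu$ be a stationary point of $W_p$ with affinely independent centres. Then the minimizers of $W_p$ are exactly the orthogonal images of $\boldsymbol\mu$. The second derivative at $\boldsymbol\mu$ is nonnegative definite, and its null space consists of the vectors $[\Omega\mu_1,\dots,\Omega\mu_k]$ with $\Omega$ skew-symmetric.*

(iii) *If the $p_j$ are equal, a centred regular simplex is such a stationary point.*

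**PROOF.** Use as coordinates the mean $\bar a=\sum p_ja_j$ and the $d\times m$ matrix $B$ with columns $a_i-a_k$. Then (1) becomes
$$W_p(\mathbf a)=d+\|\bar a\|^2+K(B'B),\qquad K(\Sigma)=\operatorname{tr}(C\Sigma)-2\tau_p(\Sigma),\tag{4}$$
where $C_{ij}=p_i\delta_{ij}-p_ip_j$. By the Theorem, $K$ is convex.

Because $d\ge m$, one can write $B=U(B'B)^{1/2}$ with $U'U=I_m$. Every nonnegative definite $\Sigma$ near $B'B$ is realized by a matrix near $B$, namely $U\Sigma^{1/2}$. At a local minimum of $W_p$, therefore, $\bar a=0$ and $B'B$ is a local minimum of $K$. This proves (i).

In case (ii) the matrix $B$ has rank $m$. The derivative $D\mapsto B'D+D'B$ of $B'B$ then maps onto the symmetric matrices. Stationarity forces $\bar a=0$ and makes $B'B$ an interior stationary point of $K$. Since $K$ is convex and has a positive definite second derivative there, $B'B$ is its only minimizer. That identifies the minimizers of $W_p$.

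The second derivative of (4) in a direction $(e,D)$ equals $2\|e\|^2$ plus the second derivative of $K$ in the direction $B'D+D'B$. It vanishes precisely when $e=0$ and $D'B$ is skew-symmetric. Every infinitesimal rotation satisfies these conditions. Conversely, when they hold $D=\Omega B$ for the skew-symmetric matrix
$$\Omega=DL-(DL)'+L'D'BL,\qquad L=(B'B)^{-1}B' .$$

For (iii), regard $K$ as a symmetric function of the squared distances between the centres. Where these all equal $s$, it has the form $\alpha_1s-\alpha_2s^{1/2}$ with $\alpha_1,\alpha_2>0$. It is therefore stationary along that ray at some $s>0$. By symmetry its partial derivatives at that point are equal, so they all vanish. □

Corollary 1 also says something about the ordinary criterion. Let $\boldsymbol\mu$ be a local minimum of $W$ with distinct centres and cluster probabilities $p$. Then $W_p\ge W$, with equality at $\boldsymbol\mu$, so $\boldsymbol\mu$ is a local minimum of $W_p$. When $d\ge k-1$, no partition with the same probabilities can do better.

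The concavity can be restated without reference to labels.

**COROLLARY 2.** *Let $X_1,\dots,X_N$ be random vectors, each standard normal, with an arbitrary joint distribution. Let $\theta_j>0$ and $\sum\theta_j^2=1$. If $G$ is a standard normal vector whose dimension is the sum of their dimensions, then*
$$E\psi(\theta_1X_1,\dots,\theta_NX_N)\le E\psi(G)$$
*for every real convex function $\psi$.*

**PROOF.** By monotone convergence it is enough to treat a finite maximum $\psi(y)=\max_i(a_i'y+\beta_i)$. Let $I$ be the first maximizing label on the left-hand side, and let $p$ be its distribution. Discard labels of zero probability; this can only decrease the right-hand side.

Split each $a_i$ into blocks $a_{ij}$ matching the $X_j$. Let $\Sigma_j$ be the Gram matrix of the $j$th blocks. Because $T_p$ is homogeneous of degree $\frac12$,
$$\sum_j\theta_jE\,a_{Ij}'X_j\le\sum_j\theta_j^2\,T_p(\Sigma_j/\theta_j^2)\le T_p\Big(\sum_j\Sigma_j\Big)\le E\psi(G)-\sum_ip_i\beta_i .\qquad\square$$

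The subgaussian comparison theorem of van Handel (2025) would give this inequality with $G$ multiplied by a universal constant. The next proof needs that constant to be one. It follows the superadditivity strategy of Guerra and Toninelli (2002), with Corollary 2 in place of their interpolation, which requires a convexity that is missing here. Chen, Issa and Mourrat (2025) treat non-convex models with centred Ising spins by other means.

**COROLLARY 3.** *Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ observations. If $k$ is fixed and $n\to\infty$ with $d/n\to\alpha\in(0,\infty)$, then*
$$\Delta_n=n^{-1}\sum_i\|x_i\|^2-\min_{\mathbf a}W_n(\mathbf a)$$
*converges in probability to a finite constant that depends only on $k$ and $\alpha$.*

The between cluster mean square is $\Delta_n-\|\bar x\|^2$, and $\|\bar x\|^2$ converges in probability to $\alpha$.

**PROOF.** Let $X$ be the $n\times d$ data matrix. Let $\xi(X)$ be the maximum of $\operatorname{tr}(t'X)$ over matrices $t$ with unit Frobenius norm and at most $k$ distinct rows. The matrices that are constant on given clusters form a linear space, so $n\Delta_n=\xi(X)^2$.

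The function $\xi$ is convex and 1-Lipschitz. Any 1-Lipschitz function $\xi$ of a standard normal vector satisfies the concentration inequality $E\exp(s(\xi-E\xi))\le\exp(s^2/2)$. It therefore suffices to show that $w(n,d)/\sqrt n$ converges, where $w(n,d)=E\xi(X)$. This ratio is bounded, because $\xi(X)$ is at most $\sqrt k$ times the operator norm of $X$, whose mean is at most $\sqrt n+\sqrt d$.

Restrict the maximum to labellings with given cluster sizes $n_1,\dots,n_k\geq0$. There are at most $(n+1)^k$ choices of sizes. By the concentration inequality, for one of them the restricted maximum has mean
$$w^*(n,d)\ge w(n,d)-\big(2k\log(n+1)\big)^{1/2}.\tag{5}$$
Fix those sizes, and choose a maximizer measurably. Its $i$th row is $c_{\sigma(i)}$, where $\sigma$ is a labelling and $c=[c_1,\dots,c_k]$ satisfies $\sum n_j\|c_j\|^2=1$. Apply one independent, uniformly distributed permutation to the rows of $X$ and to $\sigma$. Afterwards $X$ is still standard normal, and $\sigma$ is independent of $c$.

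Take copies $\sigma^1,\dots,\sigma^r$ of $\sigma$ and $c^1,\dots,c^r$ of $c$, all independent. Given these, generate matrices $X^{uv}$ independently, each from the conditional distribution of $X$ given $(\sigma,c)=(\sigma^u,c^v)$. For fixed $j$, the $r$ blocks with $v-u\equiv j \pmod r$ involve disjoint sets of copies. Together they form a standard normal vector. Corollary 2, with every $\theta_j=r^{-1/2}$, gives
$$w(rn,rd)\ge r^{-1/2}E\,\xi\big([X^{uv}]\big).$$
The matrix whose $(u,v)$th block has rows $c^v_{\sigma^u(i)}$ has norm $r$ and at most $k$ distinct rows. Its inner product with $[X^{uv}]$ has mean $r^2w^*(n,d)$. Therefore
$$w(rn,rd)\ge r^{1/2}w^*(n,d).\tag{6}$$

Next, for $N\ge n$ and $D\ge d$,
$$w(N,D)\ge(n/N)^{1/2}w(n,d).\tag{7}$$
To see this, pad an optimal $t$ with columns of zeros and with copies of its shortest row. The squared norm becomes at most $N/n$, and the new rows contribute zero conditional mean.

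Fix $n$ and $d$, and let $N\to\infty$ with $D/N\to\alpha$. Combine (6) and (7), with $r=\min(\lfloor N/n\rfloor,\lfloor D/d\rfloor)$, to get
$$\liminf\frac{w(N,D)}{\sqrt N}\ge\min\Big(1,\frac{\alpha n}d\Big)\frac{w^*(n,d)}{\sqrt n}.$$
Now let $n\to\infty$ with $d/n\to\alpha$, and use (5). The lower limit along any such sequence is at least the upper limit along any other. □

Several questions remain open here. The proof of Corollary 3 does not evaluate the limit. Corollary 1 asserts uniqueness only when an affinely independent stationary configuration exists, and it says nothing for $d<k-1$. Nor does it compare different vectors $p$. In particular it does not show that the regular simplex minimizes $W$ itself, which Gou and Long (2026) proved for $k=3$.

**EXAMPLE 1.** Let a group act transitively on $\{1,\dots,k\}$, and consider covariance matrices invariant under that action. If ties are broken at random, the label of the largest $Z_i$ is uniformly distributed. Hence $E\max_iZ_i=T_p(\Sigma)$ for uniform $p$. *The expected maximum of a stationary centred Gaussian process on a finite homogeneous space is therefore concave in its covariance.*

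The same holds for $E\log\sum_ie^{Z_i}$. Apply the last statement to the process $Z_i+(2\log n)^{1/2}Y_{il}$, for $l\le n$, where the $Y_{il}$ are independent standard normals. It is stationary under the product of the given group with a cyclic group, and its covariance is affine in $\Sigma$. After centring, the variables $\eta_i=(2\log n)^{1/2}\max_lY_{il}$ converge in distribution to independent standard Gumbel variables. The difference $\max_i(Z_i+\eta_i)-\max_i\eta_i$ is bounded in absolute value by $\max_i|Z_i|$. Its mean, a concave function of $\Sigma$, thus converges to $E\log\sum_ie^{Z_i}-\log k$.

In particular, let $g_A$ be independent standard normals indexed by subsets of $\{1,\dots,N\}$. Then
$$E\log\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\sum_A s_A^{1/2}g_A\prod_{i\in A}\sigma_i\Big)$$
is jointly concave in the variances $s_A\ge0$. This covers the Sherrington–Kirkpatrick model and the Edwards–Anderson model on any finite graph, both with normal couplings and no deterministic field. Auffinger and Chen (2016) proved concavity in the squared inverse temperature for the limiting Parisi formula of mixed $p$-spin models.

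**EXAMPLE 2.** Two known theorems illustrate part (ii). Divide the coordinates into blocks. Obtain $\Sigma_0$ from a nonsingular $\Sigma$ by deleting the covariances between different blocks. Given $c$, put $\lambda=\nabla\log F(c,\Sigma)$, so that $\log F(c,\Sigma)=R_\lambda(\Sigma)+\lambda'c$.

At the maximizer that defines $R_\lambda(\Sigma_0)$, independence gives $\partial_i\partial_jF/F=\lambda_i\lambda_j$ whenever $i$ and $j$ lie in different blocks. The tangent plane to $R_\lambda$ at $\Sigma_0$ therefore yields
$$\log F(c,\Sigma)\ge R_\lambda(\Sigma_0)+\lambda'c+\tfrac12\lambda'(\Sigma-\Sigma_0)\lambda .\tag{8}$$

Let $X$ be a centred normal vector divided into two blocks. Apply (8) to the vector $(X,-X)$ plus small independent isotropic normal noise. Put $X_i$ and $-X_i$ in the same block, with the same threshold $c_i>0$. By symmetry their entries in $\lambda$ agree, so the last term of (8) vanishes. The other two terms add to at least $\log F(c,\Sigma_0)$. As the noise tends to zero, one finds that $\mathbb P\{|X_i|\le c_i\text{ for all }i\}$ is at least the product of the corresponding probabilities for the two blocks. That is Royen's theorem.

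Alternatively, let $\Sigma$ be an $m\times m$ correlation matrix with $\Sigma-m^{-1}\mathbf 1\mathbf 1'$ nonnegative definite. Take singleton blocks and equal thresholds $t$. Then $R_\lambda(I_m)=\sum\rho(\lambda_i)$, where $\rho(u)=\sup_y(\log\Phi(y)-uy)$. The function $\rho(u)-u^2/2$ is convex, because the second derivative of $\log\Phi$ lies in $(-1,0)$. Also $\lambda'\Sigma\lambda\ge m\bar\lambda^2$, where $\bar\lambda$ is the average of the $\lambda_i$. Jensen's inequality bounds the right-hand side of (8) below by
$$m\big(\rho(\bar\lambda)+t\bar\lambda\big)\ge m\log\Phi(t).$$
Singular $\Sigma$ are reached through $(1-\varepsilon)\Sigma+\varepsilon I_m$. Thus $F(t\mathbf 1,\Sigma)\ge\Phi(t)^m$, which is Mulgund's inequality.

## REFERENCES

AUFFINGER, A. and CHEN, W.-K. (2016). The Legendre structure of the Parisi formula. *Comm. Math. Phys.* **348** 751–770.

AURENHAMMER, F., HOFFMANN, F. and ARONOV, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* **20** 61–76.

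CHEN, H.-B., ISSA, V. and MOURRAT, J.-C. (2025). Free energy of non-convex multi-species spin glasses with centered Ising spins (preprint).

FERNIQUE, X. (1976). Évaluations de processus gaussiens composés. *Lecture Notes in Math.* **526** 67–83. Springer, Berlin.

FLEISCHER, P. (1964). Sufficient conditions for achieving minimum distortion in a quantizer. *IEEE Int. Conv. Rec.* 104–111.

GOU, Y. and LONG, C. (2026). The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.

GUERRA, F. and TONINELLI, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.* **230** 71–79.

HARTIGAN, J. A. (1978). Asymptotic distributions for clustering criteria. *Ann. Statist.* **6** 117–131.

KARLIN, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

McMULLEN, P. (1993). On simple polytopes. *Invent. Math.* **113** 419–444.

MULGUND, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

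NAKAMURA, S. and TSUJI, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

POLLARD, D. (1982). A central limit theorem for $k$-means clustering. *Ann. Probability* **10** 919–926.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

ROYEN, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

TIMORIN, V. A. (1999). An analogue of the Hodge–Riemann relations for simple convex polytopes. *Russian Math. Surveys* **54** 381–426.

VAN HANDEL, R. (2025). On the subgaussian comparison theorem (preprint).
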